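# Degree Lower Bounds for Distributed Fictitious Play with Action Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed fictitious play with action sharing, each of $n$ networked agents takes the past actions of its neighbors as representative of the population and best responds to them under a local belief on the state of the environment. Eksin and Ribeiro state that, if these beliefs merge quickly, the population histogram converges to a consensus Nash equilibrium of any symmetric potential game. We show that this fails on every connected undirected network, and we study how small the error can be made. Payoffs lie in $[0,1]$, error is measured by regret, and $d$ is the average degree. In pairwise games with more than $n$ actions, the worst limiting regret is exactly $1-d/n$. Suppose next that hubs carry little of the network's weight and that $d$ is at most a small fraction of $n$. Then, whatever the symmetric link weights, some pairwise game with $m\ge5$ actions has limiting regret $\Omega(\min\{1,\sqrt{\log m/d}\})$. For interactions with $k$ opponents at a time, five actions give $\Omega(\min\{1,\sqrt{k/d}\})$, which is a constant in unrestricted symmetric potential games. Suitable large regular networks match the first bound, and match the second along a subsequence of times when the number of actions is fixed.

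## I. Introduction

A team of agents repeatedly plays a symmetric game with aligned interests and an uncertain state. To reach an equilibrium in which everyone uses the same strategy, each agent needs an estimate of how the population behaves. The cheapest estimate is the histogram of the actions that the agent has seen its neighbors take, since it requires no exchange of estimates. Best responding to this histogram is the action sharing algorithm of Eksin and Ribeiro [1, Sec. III]. The question addressed here is how many neighbors an agent must observe for this algorithm to be accurate.

Fictitious play approaches the equilibria of a potential game when all actions are observed [2]. In symmetric games it suffices to track the population histogram, which agents can do by passing their estimates over a connected network [3]. Later work allows errors that vanish at any rate [4], as well as time varying networks and near-potential games [5]. In all of these results the estimation error tends to zero. Theorem 1 of [1] asserts that observing the neighbors' actions is enough to reach a consensus equilibrium. Agents who respond only to neighbors, however, behave as in a local interaction game, where different conventions can coexist [6]. Fictitious play in network games is studied in [7], and agents who mistake their peers for the population are studied in [8]. We know of no earlier bound that relates the error of action sharing to the degree of the network.

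Two classical results suggest the form of such a bound. A graph of average degree $d$ that is not too dense deviates from a uniform edge distribution by at least order $1/\sqrt d$ [9], with a spectral counterpart in [10]. Also, order $\epsilon^{-2}\log m$ independent samples approximate the payoffs of $m$ actions within $\epsilon$ [11], [12]. Neither result gives a lower bound on regret. The actions that neighbors display must themselves be best responses, and the errors of different agents may cancel in the population average.

In this paper, we construct games in which the errors persist and do not cancel. We normalize payoffs to $[0,1]$ and consider connected undirected networks (Section II). For pairwise games with more actions than agents, the worst limiting regret of the rule in [1] is exactly $1-d/n$ (Theorem 1). Theorem 1 of [1] therefore fails on every such network.

Our main results allow few actions and arbitrary symmetric link weights. They apply to every network in which hubs carry little weight and $d$ is at most a small fraction of $n$. In pairwise games with $m\ge5$ actions, the worst regret is at least of order $\min\{1,\sqrt{\log m/d}\}$, and suitable regular networks with $n\ge m^2$ attain this order (Theorem 2). On regular networks with uniform weights and $m\ge9$, the lower bound survives small perturbations of payoffs and beliefs (Theorem 3). When agents interact with $k$ opponents at a time, five actions give regret at least of order $\min\{1,\sqrt{k/d}\}$, and large regular expanders match this in the limit inferior (Theorem 4). In the full class of symmetric potential games, these networks thus cannot guarantee even a vanishing error. We close with a six-agent counterexample in the beauty contest game of [1] (Section V).

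**Notation:** The distributions on a finite set $X$ form the simplex $\triangle(X)$, and $\Psi(a)$ is the unit vector of action $a$. Total variation distance is written $\mathrm{TV}$. Logarithms are natural. Statement numbers of [1] refer to its February 2016 arXiv version.

## II. Action sharing with incomplete information

Agents $i\in\mathcal N=\{1,\dots,n\}$, $n\ge2$, choose from a common set $\mathcal A$ of $m$ actions. For $1\le k\le n-1$, a *game of order $k$* has payoffs

$$u_i(a,\theta)=\binom{n-1}{k}^{-1}\sum_{T\subseteq\mathcal N\setminus\{i\},\ |T|=k}h(a_i;a_T,\theta),\tag{1}$$

where $\theta$ is the state and $h(a_0;a_1,\dots,a_k,\theta)\in[0,1]$ is symmetric in $a_1,\dots,a_k$. We require a function $U(a_0,\dots,a_k,\theta)$, symmetric in all $k+1$ actions, such that $h-U$ does not depend on $a_0$. This requirement is linear in $h$, so it is preserved by averaging over $\theta$.

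The game (1) is symmetric and has the potential $\binom{n-1}{k}^{-1}\sum_{|S|=k+1}U(a_S,\theta)$. Games of order one are called *pairwise*. Averaging over subsets of opponents shows that a game of order $k-1$ also has order $k$. Order $n-1$ is the unrestricted symmetric case, because a potential of a symmetric game can be averaged over permutations of the agents.

The network is described by link weights $q_{ij}\ge0$ with $\sum_{i,j}q_{ij}=1$. Diagonal weights are allowed. Define

$$\pi_i=\sum_jq_{ij},\qquad w_{ij}=\frac{q_{ij}}{\pi_i},\qquad \mathcal N_i=\{j:q_{ij}>0\},\qquad d_i=|\mathcal N_i|,\qquad d=\frac1n\sum_id_i.$$

We call $\pi_i$ the *influence* of agent $i$. A loopless graph has *uniform weights* if $q_{ij}=1/(nd)$ for all adjacent $i,j$. This is the choice made in [1].

For $t\ge2$, the histogram of agent $i$, its estimate of the population, and the true population histogram are

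$$f_{it}=\frac1{t-1}\sum_{s<t}\Psi(a_{is}),\qquad \hat f_{it}=\sum_jw_{ij}f_{jt},\qquad \bar f_t=\frac1n\sum_if_{it}.\tag{2}$$

The initial estimate $\hat f_{i1}$ is arbitrary and common to all agents. Let $F_a(y;\mu)$ be the expected payoff of action $a$ when the others play $y\in\triangle(\mathcal A)$ independently and $\theta\sim\mu$. Agent $i$ holds a state belief $\mu_{it}$ and plays

$$a_{it}\in\operatorname*{argmax}_{a\in\mathcal A}F_a(\hat f_{it};\mu_{it}).\tag{3}$$

The following assumptions hold throughout. With uniform weights they are those of [1] on an undirected network.

**Assumption 1.** The weights are symmetric, $q_{ij}=q_{ji}$, and the graph of positive weights is connected.

**Assumption 2.** There is a belief $\mu$ with $\mathrm{TV}(\mu_{it},\mu)=O(\log t/t)$ for every $i$.

A *run* consists of a game, beliefs that satisfy Assumption 2, and actions that satisfy (3). Write $F(y)=F(y;\mu)$. The *regret* of $z\in\triangle(\mathcal A)$ is

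$$r(z)=\max_aF_a(z)-z\cdot F(z).\tag{4}$$

The profile $(z,\dots,z)$ is an $\epsilon$-consensus Nash equilibrium in the sense of [1], [3] exactly when $r(z)\le\epsilon$.

A profile $x\in\triangle(\mathcal A)^n$ is a *local equilibrium* if each $x_i$ is supported on the maximizers of $F(y_i)$, where $y_i=\sum_jw_{ij}x_j$. It is *strict* if each maximizer is unique. Its *centroid* is $z=\frac1n\sum_ix_i$. Every local equilibrium is the limit of some run (Lemma 1), so lower bounds reduce to finding local equilibria whose centroids have large regret.

**Remark 1.** Theorem 1 of [1] would give $r(\bar f_t)\to0$ in every run with uniform weights. Its proof uses [1, Lemma 5], which asserts $\|\hat f_{it}-\bar f_t\|=O(\log t/t)$ by reference to [3]. The estimator in [3] is a consensus recursion in which agents exchange estimates. The estimator (2) has no such exchange, and the lemma does not hold for it. Our examples do not concern the histogram sharing algorithm of [1, Sec. IV].

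## III. Action sharing in pairwise games

We begin with pairwise games, in which the histograms approach the set of local equilibria (Lemma 2).

### A. Games with many actions

When there are enough actions, the worst case depends on the network only through its density.

**Theorem 1.** *Consider any connected graph with uniform weights and let $m\ge n+1$. Over all runs of pairwise games with $m$ actions,*

$$\sup\ \limsup_{t\to\infty}r(\bar f_t)=1-\frac dn.$$

*The supremum is approached by runs in which no agent ever changes its action and all state beliefs coincide from $t=2$ on.*

The proof is in Appendix B. The value $1-d/n$ is the fraction of ordered pairs $(i,j)$ for which $j$ does not enter the estimate of $i$. It is positive on every loopless graph and close to the full payoff range on sparse graphs.

### B. Games with a given number of actions

The games behind Theorem 1 encode the whole network in their actions. With few actions, one may hope that a well designed network and well chosen weights give a small error. We bound what such a design can achieve under the following condition.

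**Assumption 3.** For a given $\kappa\ge1$, the agents with $\pi_i>\kappa/n$, called *hubs*, have total influence at most $1/32$. Moreover, $d\le n/(200\kappa^2)$.

The condition on hubs holds with $\kappa=1$ whenever $(w_{ij})$ is doubly stochastic, and in particular on regular graphs with uniform weights. On any graph with uniform weights it holds with $\kappa=\max_id_i/d$. We set $c_0=10^{-6}$ and make no attempt to optimize constants.

**Theorem 2.** *Let $m\ge5$.*

*(a) On every weighted network that satisfies Assumption 3, some pairwise game with $m$ actions has a run in which $\mathrm{TV}(\mu_{it},\mu)=O(1/t)$, the histogram $\bar f_t$ converges, and*

$$\lim_{t\to\infty}r(\bar f_t)\ge c_0\,\kappa^{-3/2}\min\Big\{1,\sqrt{\frac{\log m}{d}}\Big\}.$$

*(b) If $d\ge2$ is an integer, $d+1$ divides $n$, and $n\ge m^2$, there is a connected $d$-regular graph on which, with uniform weights, every run of every pairwise game with $m$ actions satisfies*

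$$\limsup_{t\to\infty}r(\bar f_t)\le8\sqrt{\frac{\log m}{d}}.$$

The proof is in Appendix C. In the game of part (a), an agent may stay idle or pay a fee to adopt a label. Labels can be assigned on any graph of bounded degree so that neighbors benefit each other and all other pairs are neutral on average. We select a local equilibrium by maximizing a potential. At the maximum many agents pay the fee, since otherwise the idle agents could be labeled at a profit. Each of them is rewarded by its own neighbors, but against the population as a whole the fee is wasted.

**Corollary 1.** *Fix $m\ge5$ and $0<\epsilon<c_0$. Let $d^*$ be the least degree for which arbitrarily large connected regular graphs with uniform weights guarantee $\limsup_t r(\bar f_t)\le\epsilon$ in all runs of pairwise games with $m$ actions. Then*

$$c_0^2\,\epsilon^{-2}\log m\ \le\ d^*\ \le\ \lceil64\,\epsilon^{-2}\log m\rceil.$$

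This follows from Theorem 2 with $\kappa=1$. The beliefs in Theorem 2(a) are tailored to sustain a local equilibrium that may be mixed. On regular networks no such tuning is needed.

**Theorem 3.** *Consider any connected $d$-regular graph with uniform weights and $d\le n/2$, and let $m\ge9$. Some pairwise game with $m$ actions has a strict local equilibrium whose centroid $z$ satisfies*

$$r(z)\ge10^{-4}\min\Big\{1,\sqrt{\frac{\log m}{d}}\Big\}.$$

*It is played at every stage of a run whose state beliefs coincide from $t=2$ on. The same play results under all sufficiently small perturbations of the payoffs and, uniformly in time, of the beliefs.*

The proof is in Appendix D. In particular, strengthening the rate in Assumption 2 cannot remove this error.

## IV. Action sharing in general symmetric potential games

A payoff that depends on $k$ opponents at once can respond to changes of order $1/\sqrt k$ in the population histogram. We use this sensitivity to amplify the error while keeping the game a potential game.

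**Theorem 4.** *(a) On every weighted network that satisfies Assumption 3, and for every $1\le k\le n-1$, some game of order $k$ with five actions has a run in which $\mathrm{TV}(\mu_{it},\mu)=O(1/t)$, the histogram $\bar f_t$ converges, and*

$$\lim_{t\to\infty}r(\bar f_t)\ge c_0\,\kappa^{-3/2}\min\Big\{1,\sqrt{\frac kd}\Big\}.$$

*(b) For each integer $d\ge3$ and all sufficiently large $n$ with $nd$ even, there is a connected $d$-regular graph on which, with uniform weights, every run of every game of order $k$ with $m$ actions satisfies*

$$\liminf_{t\to\infty}r(\bar f_t)\le3\sqrt{\frac{km}{d}}.$$

The proof is in Appendix E. For five actions and $\epsilon<c_0$, large regular networks thus need degree $\Theta(k/\epsilon^2)$ to guarantee a limit inferior of at most $\epsilon$.

The class of games considered in [1] corresponds to $k=n-1$. There, part (a) gives a constant regret on every regular network of degree at most $n/200$. The proof also shows that this constant can be taken to approach $1/24$ as $n/d\to\infty$. By contrast, exchanging estimates gives vanishing regret on any connected network in the common-belief setting of [3].

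## V. Example: the beauty contest game

The failure also occurs with a game and a state learning rule taken from [1]. Robots choose a direction in $\{0,5,\dots,180\}$ and receive, up to normalization,

$$u_i(a,\theta)=-\tfrac12(a_i-\theta)^2-\tfrac12\Big(a_i-\frac1{n-1}\sum_{j\ne i}a_j\Big)^2.$$

The best response (3) is the direction nearest to a target, which is the average of the mean of $\mu_{it}$ and the mean of $\hat f_{it}$.

Place six robots on two triangles joined by a perfect matching. This network is $3$-regular and has diameter two. The initial estimate is uniform, with mean $90$. The first triangle initially believes that $\theta=86$ and the second that $\theta=98$. At each stage, every robot replaces its state belief by the average of its neighbors' beliefs. The beliefs then converge exponentially in total variation to the uniform distribution on $\{86,98\}$, and their means are $92\mp6\cdot3^{1-t}$.

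At $t=1$ the targets are $88$ and $94$, so the triangles play $90$ and $95$. As long as they keep doing so, their estimates have means $91\frac23$ and $93\frac13$. For $t\ge2$ their targets therefore lie in $[90\frac56,91\frac56]$ and $[92\frac23,93\frac23]$, and by induction they play $90$ and $95$ forever.

The population histogram gives probability $1/2$ to each of these directions. Against it, the target under the limiting belief is $92\frac14$, so $90$ is the unique best response. The histogram is not a consensus equilibrium.

## VI. Conclusion

Observing the actions of neighbors does not guarantee a consensus equilibrium on any connected undirected network with uniform weights. The accuracy that can be guaranteed is limited by the degree. On large regular networks, a small regret $\epsilon$ in pairwise games with $m\ge5$ actions requires $\Theta(\epsilon^{-2}\log m)$ neighbors per agent. In unrestricted symmetric potential games with five actions it requires a constant fraction of the population. We have not determined whether the dependence on $\kappa$ is necessary, whether the lower bounds extend to directed networks, or whether Theorem 4(b) holds for the limit superior.

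## Appendix A: Definitions and intermediate results

The first two lemmas relate runs to local equilibria.

**Lemma 1.** *Let $x$ be a local equilibrium of a state-independent game $h$ of order $k$. There is a run of a game of order $k$, with asymptotic payoffs $h$, in which $\mathrm{TV}(\mu_{it},\mu)=O(1/t)$, all best responses are unique, and $f_{it}\to x_i$ for all $i$. If $x$ is strict, there is such a run that plays $x$ at every stage and has $\mu_{it}=\mu$ for $t\ge2$. The play in this last run is unchanged by sufficiently small uniform perturbations of payoffs and beliefs.*

*Proof.* Take the states $\{*\}\cup\mathcal A$ and let $\mu$ be the point mass $\delta_*$. State $*$ has payoff $h$. State $b\in\mathcal A$ has payoff $\mathbf 1\{a_0=b\}$, for which $U$ is the number of actions equal to $b$.

Define $a_{it}$ recursively as a maximizer of the deficit $t\,x_i(a)-\#\{s<t:a_{is}=a\}$. The deficits sum to one, so the chosen action has a positive deficit and lies in the support of $x_i$. By induction, the numbers $t\,x_i(a)-\#\{s\le t:a_{is}=a\}$ all exceed $-1$. They sum to zero, so they are bounded. Hence $f_{it}-x_i=O(1/t)$ and $\hat f_{it}-y_i=O(1/t)$.

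Since $F$ is Lipschitz, there is $C\ge1$ such that $a_{it}$ is within $C/t$ of maximizing $F(\hat f_{it})$. Put $\eta_t=\min\{1,2C/t\}$ and $\mu_{it}=(1-\eta_t)\delta_*+\eta_t\delta_{a_{it}}$. Under this belief, $a_{it}$ beats every other action by at least $\eta_t-(1-\eta_t)C/t>0$.

If $x$ is strict, write $x_i=\Psi(a_i)$ and take $\mu_{i1}=\delta_{a_i}$ and $\mu_{it}=\mu$ for $t\ge2$. By induction, $a_{it}=a_i$ for all $t$ and $\hat f_{it}=y_i$ for $t\ge2$. All choices have a margin bounded below by a positive constant, which gives the last claim. ∎

**Lemma 2.** *In any run of a pairwise game, every limit point of $f_t=(f_{it})_{i\in\mathcal N}$ is a local equilibrium.*

*Proof.* We follow the potential argument of [2]. Let $U$ be the symmetric matrix associated with the payoffs averaged over $\mu$, and define

$$\Phi(x)=\sum_{i,j}q_{ij}\,x_i^TUx_j,\qquad \rho(x)=\sum_i\pi_i\Big(\max_aF_a(y_i)-x_i\cdot F(y_i)\Big).$$

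The function $\rho$ is nonnegative and Lipschitz, and its zeros are the local equilibria. The vectors $F(y)$ and $Uy$ differ by a multiple of the all-ones vector. Using $f_{i,t+1}-f_{it}=(\Psi(a_{it})-f_{it})/t$, (3), and Assumption 2, we get

$$\Phi(f_{t+1})-\Phi(f_t)=\frac2t\sum_i\pi_i\big(\Psi(a_{it})-f_{it}\big)\cdot F(\hat f_{it})+O(t^{-2})\ \ge\ \frac{2\rho(f_t)}t-O\Big(\frac{\log t}{t^2}\Big).$$

As $\Phi$ is bounded, $\sum_t\rho(f_t)/t<\infty$. Also $|\rho(f_{t+1})-\rho(f_t)|\le C/t$ for some $C$. If $\rho(f_T)\ge\epsilon$, then $\rho(f_t)\ge\epsilon/2$ for $T\le t\le(1+\epsilon/(2C))T$. These terms contribute to the series at least a positive amount that does not depend on $T$. This is impossible for large $T$, so $\rho(f_t)\to0$. ∎

For odd $k$, let $g_k(x)$ be the expected majority of $k$ independent signs with mean $x$. Let $\tau_k=2^{1-k}\binom{k-1}{(k-1)/2}$ be the probability that $k-1$ fair signs tie. The standard central binomial estimate gives $\tau_k\ge1/\sqrt{2k}$.

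**Lemma 3.** *The function $g_k$ is odd and strictly increasing on $[-1,1]$, and $g_k(x)\ge\frac13\min\{1,\sqrt k\,x\}$ on $[0,1]$.*

*Proof.* Oddness is clear. The derivative of the expected majority with respect to the mean of one sign is the probability that the other signs tie. Hence $g_k'(x)=k\tau_k(1-x^2)^{(k-1)/2}$, which is positive on $(-1,1)$. For $0\le x\le1/\sqrt k$, Bernoulli's inequality bounds the last factor below by $1/2$, so $g_k'(x)\ge\sqrt k/3$. ∎

We now define the labels. For odd $\ell$, let $L=\{\pm1\}^\ell\times\{\pm1\}^\ell$. For $v=(\alpha,\beta)$ and $v'=(\alpha',\beta')$ in $L$, put

$$B(v,v')=\tfrac12\big[\operatorname{sgn}(\alpha\cdot\beta')+\operatorname{sgn}(\alpha'\cdot\beta)\big].\tag{5}$$

The matrix $B$ is symmetric, has entries in $[-1,1]$, and satisfies $B(-v,v')=-B(v,v')$. The next proof applies the classical unbalancing lights argument [13, Sec. 2.5] in each of the $\ell$ coordinates.

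**Lemma 4.** *For each odd $\ell$ and each $D\ge1$ there is a number $\gamma=\gamma(\ell,D)$, with*

$$\tfrac16\min\{1,\sqrt{\ell/D}\}\le\gamma\le1,$$

*that has the following property. If $V\subseteq\mathcal N$ and $d_i\le D$ on $V$, there are random labels $(v_i)_{i\in V}$ such that each $v_i$ has the same law as $-v_i$, and*

$$\mathbb E\,B(v_i,v_j)=\gamma\,\mathbf 1\{q_{ij}>0\}\qquad\text{for all }i,j\in V,\text{ including }i=j.$$

*Proof.* Fix an odd integer $D'$ with $\lfloor D\rfloor\le D'\le2D$. Draw $\alpha_i\in\{\pm1\}^\ell$ independently and uniformly for $i\in V$. Let $\beta_i$ be the coordinatewise majority of $D'$ vectors, namely the $\alpha_j$ with $j\in\mathcal N_i\cap V$ and as many fresh uniform vectors as are needed. Set $v_i=(\alpha_i,\beta_i)$. Negating all the random vectors negates all the labels, which gives the symmetry.

If $j\notin\mathcal N_i$, then $\alpha_j$ is independent of $\beta_i$, so $\mathbb E\operatorname{sgn}(\alpha_j\cdot\beta_i)=0$. If $j\in\mathcal N_i$, the $\ell$ coordinate products of $\alpha_j$ and $\beta_i$ are independent signs with mean $\tau_{D'}$, so $\mathbb E\operatorname{sgn}(\alpha_j\cdot\beta_i)=g_\ell(\tau_{D'})$. Take $\gamma=g_\ell(\tau_{D'})$ and use the symmetry of the network. The lower bound follows from Lemma 3 and $\tau_{D'}\ge1/(2\sqrt D)$. ∎

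Add an idle action $o$ to the labels, with $-o=o$, and extend $B$ by zero. Let $\chi$ be the indicator vector of the actions other than $o$. A vector $\phi$ on $L\cup\{o\}$ is *odd* if $\phi_{-a}=-\phi_a$ and *even* if $\phi_{-a}=\phi_a$. Every vector $By$ is odd. The next lemma is the main step of the lower bounds.

**Lemma 5.** *Suppose that Assumption 3 holds, let $\ell$ be odd, and put $c=\gamma(\ell,32\kappa d)/40$. There are a profile $x\in\triangle(L\cup\{o\})^n$, with centroid $z$, and an odd vector $\nu$ with entries in $[-2,2]$, such that:*

*(i) each $x_i$ is supported on the maximizers of $By_i+\nu-c\chi$;*

*(ii) for every odd vector $\phi$ and every $b>0$,*

$$\max_a(\phi-b\chi)_a-z\cdot(\phi-b\chi)\ge\frac{b}{8\kappa}.$$

*Proof.* Write $p=\sum_i\pi_ix_i$. Choose $x$ to maximize

$$\Phi(x)=\sum_{i,j}q_{ij}\,x_i^TBx_j-2c\,\chi\cdot p$$

over the polytope of profiles for which $p$ is even. This polytope contains the all-idle profile.

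*Step 1: proof of (i).* By first order optimality, $x$ maximizes the linear function $x'\mapsto\sum_i\pi_i\,x_i'\cdot(By_i-c\chi)$ over the polytope. Linear programming duality gives multipliers for the constraints $p(a)=p(-a)$. They form an odd vector $\nu$ such that $x$ maximizes $\sum_i\pi_i\,x_i'\cdot(By_i+\nu-c\chi)$ over all profiles $x'$. This is (i).

Since $p$ is even and $\nu$ is odd, some agent uses an action $a$ with $\nu_a\le0$. Its score in (i) is at most $1-c$. For the same agent, any label $v$ scores at least $\nu_v-1-c$. Hence $\nu_v\le2$, and oddness gives $|\nu_v|\le2$.

*Step 2: we show that $\chi\cdot p>3/16$.* Suppose otherwise. Let $V$ be the set of non-hubs with $d_i\le32\kappa d$. At most $n/(32\kappa)$ agents have larger degree, so the non-hubs among them have total influence at most $1/32$. Thus $V$ has influence at least $15/16$. Put $s_i=x_i(o)$ on $V$ and $s_i=0$ elsewhere. Then

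$$\bar s:=\sum_i\pi_is_i\ge\frac{15}{16}-\frac3{16}=\frac34.$$

Define a probability distribution on $V$ by $\omega_i=\pi_is_i/\bar s$. By Assumption 3, for $i\in V$,

$$\omega(\mathcal N_i)\le32\kappa d\cdot\frac{4\kappa}{3n}\le\frac14.\tag{6}$$

Take the labels of Lemma 4 on $V$ with $D=32\kappa d$, and put $e^\pm=\sum_j\omega_j\Psi(\pm v_j)$. Keep $x_i'=x_i$ outside $V$, and for $i\in V$ set

$$x_i'=x_i+s_i\Big[\tfrac12\Psi(v_i)+\tfrac12e^--\Psi(o)\Big].$$

Each $x_i'$ is a distribution. The vector $p$ changes by the even vector $\bar s\,[\tfrac12(e^++e^-)-\Psi(o)]$, so $x'$ lies in the polytope for every outcome. The term $2c\,\chi\cdot p$ increases by $2c\bar s\le2c$.

We have $B(x_i'-x_i)=\frac{s_i}2B(\Psi(v_i)-e^+)$. This has mean zero by the symmetry of the labels, so the cross terms in the quadratic part of $\Phi$ vanish in expectation. By Lemma 4, the expected increase of the quadratic part is

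$$\frac\gamma4\sum_{i,j\in V}q_{ij}s_is_j\Big[1-\omega(\mathcal N_i)-\omega(\mathcal N_j)+\sum_l\omega_l\,\omega(\mathcal N_l)\Big].$$

The bracket is at least $1/2$ by (6). Since $s_is_j\ge s_i+s_j-1$, we also have $\sum_{i,j}q_{ij}s_is_j\ge2\bar s-1\ge1/2$. The increase is therefore at least $\gamma/16$, which exceeds $2c=\gamma/20$. Thus $\mathbb E\,\Phi(x')>\Phi(x)$, a contradiction.

*Step 3: proof of (ii).* Let $M=\max_a(\phi-b\chi)_a$. The idle action gives $M\ge0$, and oddness gives $|\phi_a|\le M+b$. The loss $M-(\phi-b\chi)_a$ of any action therefore lies in $[0,2M+2b]$.

Since $p\cdot\phi=0$, the average loss under $p$ is $M+b\,\chi\cdot p\ge M+3b/16$. Hubs account for at most $(2M+2b)/32$ of it, so non-hubs account for at least $b/8$. Each non-hub has weight $1/n\ge\pi_i/\kappa$ in $z$, and all losses are nonnegative. The average loss under $z$ is thus at least $b/(8\kappa)$. ∎

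## Appendix B: Proof of Theorem 1

*Upper bound.* By Lemma 2 and continuity, it suffices to bound $r(z)$ at the centroid of a local equilibrium $x$. Write $h$ for the bilinear extension of the payoff averaged over $\mu$. For every action $b$,

$$F_b(z)-z\cdot F(z)=\frac1{n^2}\sum_{i,j}\big[h(b;x_j)-h(x_i;x_j)\big].$$

For each $i$, the sum over $j\in\mathcal N_i$ is nonpositive because $x_i$ is a best response to $y_i$. Each of the other $n^2-nd$ terms is at most one. Hence $r(z)\le1-d/n$.

*Lower bound.* Fix $0<\eta<1/(2n^2)$. Take one action for each distinct set $\mathcal N_i$. Call the remaining actions *outside actions*; there is at least one. Define the symmetric payoff

$$h(\mathcal N_i;\mathcal N_j)=\begin{cases}1-\eta(d_i+d_j)&\text{if }i\text{ and }j\text{ are adjacent},\\0&\text{otherwise},\end{cases}$$

and let $h=1-2\eta n$ whenever either argument is an outside action. This is well defined, because agents with equal neighborhoods have equal degrees and the same adjacencies.

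Let each agent $i$ play $\mathcal N_i$. Against its neighbors it earns more than $1-2\eta n$, which beats every outside action. An action $\mathcal N_j\supsetneq\mathcal N_i$ earns less by $\eta(d_j-d_i)>0$. An action $\mathcal N_j\not\supseteq\mathcal N_i$ earns at most $1-1/d_i<1-2\eta n$. The profile is therefore a strict local equilibrium.

Its centroid earns at most $d/n$ against itself, while an outside action earns $1-2\eta n$. Apply Lemma 1 and let $\eta\to0$. ∎

## Appendix C: Proof of Theorem 2

*Part (a).* Let $\ell$ be the largest odd integer with $4^\ell+1\le m$. Then $m\le4^{\ell+2}$, so $\log m\le5\ell$. Take $x,z,\nu,c$ from Lemma 5 and define

$$h(a;a')=\tfrac17\big[B(a,a')+\nu_a-c\chi_a+4\big]\in[0,1].$$

This is a symmetric matrix plus a function of the agent's own action, so it defines a pairwise game. Add unused copies of $o$ to reach $m$ actions.

By Lemma 5(i), $x$ is a local equilibrium. Lemma 5(ii) with $\phi=Bz+\nu$ and $b=c$ gives

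$$r(z)\ge\frac{c}{56\kappa}\ge\frac{1}{56\cdot240\,\kappa}\min\Big\{1,\sqrt{\frac{\log m}{160\kappa d}}\Big\}\ge c_0\,\kappa^{-3/2}\min\Big\{1,\sqrt{\frac{\log m}d}\Big\}.$$

Lemma 1 supplies the run.

*Part (b).* For a $d$-regular graph with edge set $\mathcal E$, define

$$\Delta=\max_{a,K}\Big[\frac1{|\mathcal E|}\sum_{\{i,j\}\in\mathcal E}K(a_i,a_j)-\frac1{n^2}\sum_{i,j}K(a_i,a_j)\Big],$$

where $a\in\mathcal A^n$ and $K$ ranges over symmetric $0$–$1$ matrices. By linearity, allowing entries in $[0,1]$ does not change $\Delta$.

At a local equilibrium, regularity gives $z=\frac1n\sum_iy_i$, and hence $\max_bh(b;z)\le\frac1n\sum_ih(x_i;y_i)$. It follows that

$$r(z)\le\frac1n\sum_{i,j}\Big(w_{ij}-\frac1n\Big)h(x_i;x_j).$$

The coefficients are symmetric, so $h$ may be replaced by its symmetric part. Draw pure actions $a_i\sim x_i$ independently. In expectation this changes only the terms with $i=j$, whose coefficients have total absolute value $1/n$. Thus $r(z)\le\Delta+1/n$.

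To make $\Delta$ small we use a random lift of a complete graph [14]. Divide the agents into $d+1$ equal groups, numbered $0,\dots,d$. Join each pair of groups by an independent uniform perfect matching. The resulting graph is simple and $d$-regular.

Fix $a$ and $K$. The expected edge average is the average over pairs in different groups, which exceeds the average over all pairs by at most $1/(d+1)$. Reveal the $nd/2$ matching edges one at a time. The conditional laws given two possible values of the next edge are related by a swap that changes two edges. The Doob martingale of the edge sum therefore has increments bounded by $2$. By Azuma's inequality [13, Ch. 7], the edge average exceeds its mean by $\epsilon$ with probability at most $\exp(-\epsilon^2nd/16)$.

For $\epsilon=4\sqrt{(1+\log m)/d}$, this bound equals $(em)^{-n}$. There are at most $m^n2^{m^2}\le(2m)^n$ pairs $(a,K)$. Some outcome therefore has $\Delta\le\epsilon+1/d$.

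It remains to ensure connectivity. Index each group by the integers modulo $n/(d+1)$. Replace the $d$ matchings at group $0$ by identity matchings, and the matching between groups $1$ and $2$ by a shift by one. The new graph is connected and $d$-regular, and at most a fraction $2/d$ of the edges has changed. Every local equilibrium on it satisfies

$$r(z)\le4\sqrt{\frac{1+\log m}d}+\frac4d\le8\sqrt{\frac{\log m}d},$$

where we used $m\ge5$ and $d\ge2$. Lemma 2 completes the proof. ∎

## Appendix D: Proof of Theorem 3

Let $\ell$ be the largest odd integer with $2\cdot4^\ell+1\le m$. Then $m\le2^{2\ell+5}$, so again $\log m\le5\ell$. Put $\gamma=\gamma(\ell,d)$ and $c=\gamma/10$.

We attach a sign to each label, so that the actions are $(L\times\{\pm1\})\cup\{o\}$. As before, $\chi$ indicates the actions other than $o$. Define the symmetric matrix

$$J\big((v,\sigma),(v',\sigma')\big)=B(v,v')-3\sigma\sigma'\,\mathbf 1\{v=v'\},\qquad J(o,\cdot)=J(\cdot,o)=0.$$

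For distinct actions $a,b$ and $e=\Psi(b)-\Psi(a)$, we have

$$e^TJe<0.\tag{7}$$

Indeed, this quantity equals $-12$ if the actions share a label. It is at most $4-6$ if they have different labels, and at most $1-3$ if one of them is $o$.

Choose a pure profile $a$ that maximizes

$$\Phi(a)=\sum_{i,j}\Big(w_{ij}-\frac1n\Big)J(a_i,a_j)-2c\sum_i\chi_{a_i},$$

and let $z$ be its centroid. Suppose that agent $i$ switches to $b\ne a_i$, and put $e=\Psi(b)-\Psi(a_i)$. Since $w_{ii}=0$, the change in $\Phi$ is

$$2\,e\cdot\big[J(y_i-z)-c\chi\big]-\frac1n\,e^TJe\le0.$$

By (7), $e\cdot[J(y_i-z)-c\chi]<0$. Hence $a$ is a strict local equilibrium of the pairwise game

$$h(b;b')=\tfrac1{17}\big[J(b,b')-(Jz)_b-c\chi_b+9\big]\in[0,1].$$

In this game $F_b(z)=(9-c\chi_b)/17$, so $r(z)=c\,(\chi\cdot z)/17$.

We claim that $\chi\cdot z>1/4$. Otherwise the set $V$ of idle agents has at least $3n/4$ members and contains at least $nd/2$ ordered adjacent pairs. Give these agents the labels of Lemma 4 and independent uniform signs. The terms of $\Phi$ that join $V$ to its complement have mean zero. The new diagonal terms are positive, because $J(b,b)<0$ for $b\ne o$. The off-diagonal terms within $V$ have total mean at least

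$$\gamma\,\frac{nd}2\Big(\frac1d-\frac1n\Big)\ge\frac{\gamma n}4>2cn.$$

This exceeds the added cost and contradicts maximality. Therefore

$$r(z)\ge\frac\gamma{680}\ge\frac1{4080}\min\Big\{1,\sqrt{\frac{\log m}{5d}}\Big\}\ge10^{-4}\min\Big\{1,\sqrt{\frac{\log m}d}\Big\}.$$

To reach $m$ actions, add copies of $o$ whose own payoff is lowered by $1/17$. This preserves strictness and the regret. The remaining claims follow from Lemma 1. ∎

## Appendix E: Proof of Theorem 4

*Part (a).* Suppose first that $k$ is odd. Take $x,z,\nu,c$ from Lemma 5 with $\ell=1$, so that there are five actions. For $\sigma\in\{\pm1\}$, define $\zeta_\sigma(\alpha,\beta)=(\alpha+\sigma\beta)/2$ and $\zeta_\sigma(o)=0$. On each label, one of these two functions equals $\pm1$ and the other vanishes. They span the odd vectors, and with (5) this gives

$$B(a,a')=\sum_\sigma\sigma\,\zeta_\sigma(a)\zeta_\sigma(a'),\qquad \nu_a=\sum_\sigma\sigma\,\zeta_\sigma(a)\lambda_\sigma,$$

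for some numbers $\lambda_\sigma\in[-2,2]$. Put $\xi_\sigma(a)=(\zeta_\sigma(a)+\lambda_\sigma)/3\in[-1,1]$.

Let $\mathrm{Maj}:[-1,1]^k\to[-1,1]$ be the multilinear extension of the majority function, and put $b=g_k(c/3)$. Define $h=(\tilde h+2)/3\in[0,1]$, where

$$\tilde h(a_0;a_1,\dots,a_k)=\sum_\sigma\sigma\,\zeta_\sigma(a_0)\,\mathrm{Maj}\big(\xi_\sigma(a_1),\dots,\xi_\sigma(a_k)\big)-b\chi_{a_0}.$$

We first check that this is a game of order $k$. Being symmetric and multilinear, $\mathrm{Maj}$ is a linear combination $\sum_jC_jE_j$ of the elementary symmetric polynomials $E_j$. Consider the symmetric function

$$\tilde U=3\sum_\sigma\sigma\sum_jC_j\,E_{j+1}\big(\xi_\sigma(a_0),\dots,\xi_\sigma(a_k)\big)-b\sum_{l=0}^k\chi_{a_l}.$$

The identity $E_{j+1}(t_0,\dots,t_k)=t_0E_j(t_1,\dots,t_k)+E_{j+1}(t_1,\dots,t_k)$ shows that $\tilde h-\tilde U$ does not depend on $a_0$.

Next we compute best responses. By multilinearity and the oddness of $g_k$, the expectation of $\tilde h$ for action $a$ against independent draws from $y$ is

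$$g_k\big((By+\nu)_a/3\big)-b\chi_a.\tag{8}$$

Let $S_a=(By+\nu-c\chi)_a$ be the score in Lemma 5(i). For every action, including $o$, the quantity (8) equals $g_k((S_a+c)/3)-b$. This is a strictly increasing function of the score, so $x$ is a local equilibrium of $h$.

The first term of (8) at $y=z$ is an odd vector. Lemma 5(ii), Lemma 3, and $c\ge1/(240\sqrt{32\kappa d})$ now give

$$r(z)\ge\frac{g_k(c/3)}{24\kappa}\ge\frac1{72\kappa}\min\Big\{1,\frac1{720}\sqrt{\frac k{32\kappa d}}\Big\}\ge2c_0\,\kappa^{-3/2}\min\Big\{1,\sqrt{\frac kd}\Big\}.$$

For even $k$, use the game of order $k-1\ge k/2$, which loses a factor of at most $\sqrt2$. Lemma 1 supplies the run.

Finally, Hoeffding's inequality gives $g_k(c/3)\ge1-2e^{-kc^2/18}$. The first bound in the last display therefore approaches $1/(24\kappa)$ as $k/(\kappa d)\to\infty$, as stated in Section IV.

*Part (b).* Friedman's theorem [15] states that, for fixed $d\ge3$ and $\eta>0$, all nontrivial adjacency eigenvalues of a uniformly random simple $d$-regular graph are at most $2\sqrt{d-1}+\eta$ in absolute value, with probability tending to one as $n\to\infty$ with $nd$ even. For large $n$ we may thus choose a connected $d$-regular graph on which $(w_{ij})$ has norm at most $2/\sqrt d$ on vectors of mean zero. For each action $a$,

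$$\frac1n\sum_i\big(\hat f_{it}(a)-\bar f_t(a)\big)^2\le\frac4d\cdot\frac1n\sum_i\big(f_{it}(a)-\bar f_t(a)\big)^2\le\frac4d\,\bar f_t(a).\tag{9}$$

Let $\epsilon_{it}=\mathrm{TV}(\hat f_{it}^{\otimes k},\bar f_t^{\otimes k})$. Pinsker's inequality, the additivity of relative entropy, and its upper bound by the chi-square divergence give

$$\epsilon_{it}^2\le\frac k2\sum_{a:\,\bar f_t(a)>0}\frac{\big(\hat f_{it}(a)-\bar f_t(a)\big)^2}{\bar f_t(a)}.$$

By (9) and the Cauchy–Schwarz inequality, $\frac1n\sum_i\epsilon_{it}\le\sqrt{2km/d}$.

Payoffs lie in $[0,1]$, so (3) implies

$$F_{a_{it}}(\bar f_t)\ge\max_aF_a(\bar f_t)-2\epsilon_{it}-2\,\mathrm{TV}(\mu_{it},\mu).$$

Let $U$ be the symmetric function associated with the payoffs averaged over $\mu$, and let $P(z)$ be its expectation under $k+1$ independent draws from $z$. Expanding this polynomial gives

$$\begin{aligned}P(\bar f_{t+1})-P(\bar f_t)&=\frac{k+1}t\Big[\frac1n\sum_iF_{a_{it}}(\bar f_t)-\bar f_t\cdot F(\bar f_t)\Big]+O(t^{-2})\\&\ge\frac{k+1}t\Big[r(\bar f_t)-\sqrt{8km/d}\Big]-O\Big(\frac{\log t}{t^2}\Big).\end{aligned}$$

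Since $P$ is bounded and $\sum_t1/t$ diverges, $\liminf_t r(\bar f_t)\le\sqrt{8km/d}\le3\sqrt{km/d}$. ∎
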